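# Sharp Convergence Rates for Gibbs Sampling in Bayesian Quantile Regression with an Application to Effect Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian analyses of conditional quantiles usually rely on a Gibbs sampler built from the normal–exponential mixture form of the asymmetric Laplace likelihood. We determine how its speed depends on the sample size $n$. We assume i.i.d. data, bounded regressors, and a bounded conditional density that stays away from zero near the population fit. For a fixed number of coefficients and an integrable response, the complete effect selection sampler of Klein, Lee and Mateu (2026), with blockwise updates, unknown scale and spike and slab priors, has relaxation time of exact order $\log n$. No condition on signal strength is needed. With a fixed scale and a Gaussian prior that does not conflict with the data, the bound $O(\log n)$ is free of the number $p$ of coefficients whenever $p^3\log^2n=o(n)$. If moreover $p$, the prior and the data distribution are fixed and the density is continuous, the spectral gap is asymptotic to $2/\log n$. This constant does not depend on the quantile level, the design or the error law. Finally, a spike and slab block of dimension $D\ge3$ forces a relaxation time of at least $2(D-2)$ on every data set.

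**Keywords:** Asymmetric Laplace distribution, data augmentation, Demmler–Reinsch basis, Poincaré inequality, spectral gap, spike and slab prior

## 1 Introduction

Severe air pollution is a matter of upper quantiles, and authorities need to know which covariates move these quantiles and in what form. Klein, Lee and Mateu (2026), henceforth KLM26, address this question with additive quantile regression. They split every effect into a linear and a nonlinear part using the Demmler–Reinsch (DR) basis of Bach and Klein (2024). Each part receives the normal beta prime spike and slab (NBPSS) prior of Klein et al. (2021). Their inclusion probabilities and credible intervals are all computed from a seven-step Gibbs sampler, whose efficiency they support empirically.

The core of this sampler is the mixture representation used by Tsionas (2003) and Kozumi and Kobayashi (2011), which also underlies the additive models of Yue and Rue (2011). There are two reasons to doubt that it remains fast. It introduces a latent variable for every observation, a device that can slow mixing polynomially in $n$ (Johndrow et al., 2019). In addition, the NBPSS prior has a pole at zero, so the posterior is not log-concave and has a funnel for every effect.

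Existing theory for quantile regression is qualitative. Khare and Hobert (2012) prove geometric ergodicity under a normal–inverse gamma prior, and Choi and Hobert (2013) treat Laplace errors. Neither gives the order of the rate in $n$. Quantitative bounds exist for probit, logistic and lasso samplers (Qin and Hobert, 2019; Lee and Zhang, 2024), and for regular hierarchical models from warm starts (Ascolani and Zanella, 2024). The asymmetric Laplace model is irregular in a way that matters here: the latent precision of an observation has infinite mean once its residual is averaged out. For NBPSS priors, Bach and Klein (2024) explain good mixing through the overlap of spike and slab, without bounding a convergence rate.

We close this gap with matching upper and lower bounds, which to our knowledge are the first for these samplers. Under the assumptions of Section 3, the heavy-tailed precisions cost exactly one logarithm. In fixed dimension the funnels cost only a constant factor.

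Section 2 describes the samplers. Section 3 states the results, and Section 4 discusses their limitations. The Supplementary Material contains the proofs.

## 2 The sampler and research questions

### 2.1 Working likelihood and priors

Fix $\tau\in(0,1)$ and let $\rho_\tau(e)=e(\tau-1\{e<0\})$. For regressors $x_i\in\mathbb R^p$, put
$$e_i=e_i(\beta)=y_i-x_i^\top\beta,\qquad R(\beta)=\sum_{i=1}^n\rho_\tau(e_i).$$
The working likelihood is proportional to $\delta^n e^{-\delta R(\beta)}$; our $\delta$ is the $\delta^2$ of KLM26. It is the marginal of
$$y_i\mid w_i\sim N(x_i^\top\beta+\xi w_i,\ \sigma^2w_i/\delta),\qquad w_i\sim\mathrm{Exp}(\delta),$$
where $\xi=(1-2\tau)/\{\tau(1-\tau)\}$ and $\sigma^2=2/\{\tau(1-\tau)\}$. We take $\delta\sim\mathrm{Ga}(a_\delta,b_\delta)$. Gamma and exponential laws are parameterized by their rates.

Write $\beta=(\beta_0,\beta_1,\dots,\beta_J)$. The block $\beta_0$ contains the intercept and any other coefficients not subject to selection, with independent centered Gaussian priors. Each remaining block $\beta_j\in\mathbb R^{D_j}$ is a linear or nonlinear effect, with prior
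$$\beta_j\mid\zeta_j^2\sim N(0,\zeta_j^2I),\qquad \zeta_j^2\mid\gamma_j,\psi_j^2\sim\mathrm{Ga}\Big(\tfrac12,\tfrac1{2r_j(\gamma_j)\psi_j^2}\Big),$$
$$\gamma_j\mid\omega_j\sim\mathrm{Ber}(\omega_j),\qquad\psi_j^2\sim\mathrm{IG}(a_j,b_j),\qquad\omega_j\sim\mathrm{Beta}(a_{0,j},b_{0,j}).$$
Here $r_j(1)=1$ and $r_j(0)\in(0,1)$. All hyperparameters are fixed and positive. We denote the posterior and its marginals by $\pi$.

### 2.2 Posterior sampling

One iteration of the **full sampler** draws from the full conditionals of:

1. each block $\beta_j$ in turn;
2. each $\zeta_j^2$;
3. each $\gamma_j$;
4. each $\psi_j^2$;
5. each $\omega_j$;
6. the vector $w$;
7. the scale $\delta$.

Let $T$ be its transition operator, and let $\|\cdot\|$ be the operator norm on mean-zero functions in $L^2(\pi)$. The relaxation time is
$$t_{\rm rel}=\min\{k:\|T^k\|\le1/2\}.$$

The **two-block sampler** fixes $\delta$ and uses the prior $\exp(-\beta^\top P\beta/2)$ with $P\succeq0$. It alternates between $w\mid\beta$ and $\beta\mid w$. Its $\beta$-chain is reversible and positive, with spectral gap
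$$\mathrm{Gap}=\inf_g\frac{E\operatorname{Var}\{g(\beta)\mid w\}}{\operatorname{Var}g(\beta)}$$
(Liu, Wong and Kong, 1994). Its relaxation time is of order $1/\mathrm{Gap}$.

We ask how these quantities depend on $n$, whether weak or absent effects slow the sampler down, and what a larger spline basis costs.

## 3 Convergence rates

**Additional notation and assumptions.** The law of the data may depend on $n$, while $B\ge1$ is fixed.

**Assumption 1 (Regularity conditions).**

- **(A1)** The pairs $(x_i,y_i)$ are i.i.d., with $Exx^\top=I_p$ and $|x|\le B\sqrt p$. The vector $\beta^\circ$ solves $E[x(\tau-1\{y<x^\top\beta^\circ\})]=0$.
- **(A2)** Given $x$, the residual $y-x^\top\beta^\circ$ has a density $f(\cdot\mid x)\le B$, and $f(e\mid x)\ge1/B$ for $|e|\le1/B$.

Neither the working likelihood nor the quantile model needs to be correct. The identity matrix in (A1) is a normalization.

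### 3.1 The complete effect selection sampler

**Theorem 3.1 (Logarithmic relaxation time).** *Suppose Assumption 1 holds, the blocks and their dimensions are fixed, and $E|y|+|\beta^\circ|\le B$. Run the full sampler with regressors $M_nx_i$, where $M_n$ may depend on the data and $\|M_n\|+\|M_n^{-1}\|=O_P(1)$. For every $\eta>0$ there are $c,C>0$ such that, for all large $n$, with probability at least $1-\eta$,*
$$\|T\|\le1-\frac c{\log n},\qquad c\log n\le t_{\rm rel}\le C\log n .$$

The proof is given in Supplementary Material A.2.

The matrix $M_n$ accommodates the DR basis. With fixed knots and a joint covariate density bounded away from zero on the unit cube, this basis is a linear transform of a fixed spline basis. The Gram and constrained penalty matrices that define the transform have positive definite limits, so the condition on $M_n$ holds.

The theorem concerns the unrestricted chain, including its tails and funnels. It covers effects of size $n^{-1/2}$, for which selection is uncertain. On the stated event, an initial law with density at most $M$ relative to $\pi$ reaches total variation distance $\epsilon$ within $C\log n\,\log(2M/\epsilon)$ iterations. An inclusion probability estimated from $S$ stationary iterations, with or without Rao–Blackwellization, has Monte Carlo variance at most $C\log n/S$.

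### 3.2 Growing bases

**Theorem 3.2 (Dimension-free rate).** *Suppose Assumption 1 holds, $\delta$ is fixed, $p^3\log^2n=o(n)$ and $\beta^{\circ\top}P\beta^\circ=o_P(n/p)$. With probability tending to one, the two-block sampler satisfies*
$$\mathrm{Gap}\ge c/\log n .$$
*If the smallest eigenvalue of $P$ is at most $n$, then also $\mathrm{Gap}\le C/\log n$. The constants depend only on $B$, $\tau$ and $\delta$.*

The proof is given in Supplementary Material A.3. The growth condition is weaker than the condition $D^4\log^2n=o(n)$ in the consistency theory of KLM26. Such independence of the dimension is lost once the NBPSS variances are sampled.

**Proposition 3.3 (Cost of a large block).** *For every data set and every $j\ge1$ with $D_j\ge3$, the full sampler has $t_{\rm rel}\ge2(D_j-2)$.*

The proof is given in Supplementary Material A.5. The mechanism is the familiar weakness of centered parameterizations (Papaspiliopoulos, Roberts and Sköld, 2007). The slow functions live where $\zeta_j$ is small.

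### 3.3 A universal constant

**Theorem 3.4 (Exact spectral gap).** *Suppose Assumption 1 holds, the law of $(x,y)$, $p$, $\delta$ and $P$ are fixed, and $\sup_x|f(e\mid x)-f(0\mid x)|\to0$ as $e\to0$. Then the two-block sampler satisfies*
$$\mathrm{Gap}\cdot\log n\ \overset{P}{\longrightarrow}\ 2 .$$

The proof is given in Supplementary Material A.4. The worst-case integrated autocorrelation time, $(2-\mathrm{Gap})/\mathrm{Gap}$, is therefore asymptotic to $\log n$.

The constant has a simple explanation. With $H=E\{f(0\mid x)xx^\top\}$, the posterior precision is about $n\delta H$. Given $w$, observation $i$ contributes a precision weight with mean $\delta/(2|e_i|)$. Each unit of $\log|e_i|$ between $\log n^{-1/2}$ and $0$ therefore contributes $n\delta H$. There are $\frac12\log n$ such units, and $\delta H$ cancels in the ratio.

## 4 Discussion and conclusion

In fixed dimension and under our assumptions, the sampler of KLM26 is within a logarithmic factor of independent sampling, and this factor cannot be removed. With fixed scale and Gaussian priors, the same order persists for growing bases.

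Several limitations remain. The constants in Theorem 3.1 are not explicit. All results on the order in $n$ keep $\tau$ fixed and assume independent observations. For NBPSS blocks of growing dimension we have only a lower bound, and we do not know whether Theorem 3.2 extends to larger $p$. Finally, fast mixing guarantees accurate computation of the working posterior, but says nothing about its frequentist calibration.

# Supplementary Material A: Proofs

## A.1 Auxiliary results

Constants $c,C$ may change between lines. For a step $\Delta$, put $s_i=x_i^\top\Delta$. Let
$$\lambda_i=\delta/(\sigma^2w_i),\qquad S=\sum_i\lambda_ix_ix_i^\top,$$
so that $S$ is the likelihood part of the conditional precision of $\beta$.

We have $\xi/\sigma^2=\frac12-\tau$ and $\xi^2/(2\sigma^2)+1=\sigma^2/8$. Hence, given $(\beta,\delta)$, the variables $v_i=\sigma^2w_i$ are independent with densities
$$\Big(\frac{\delta}{8\pi v}\Big)^{1/2}\exp\Big(-\frac{\delta e_i^2}{2v}+\frac{\delta|e_i|}2-\frac{\delta v}8\Big).\tag{1}$$
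It follows that
$$Ee^{-\theta\lambda_i}=\exp\Big\{-\tfrac\delta2\big(\sqrt{e_i^2+2\theta}-|e_i|\big)\Big\},\qquad\operatorname{Re}\theta\ge0.\tag{2}$$

The *affinity* of two laws is $\int\sqrt{d\mu\,d\mu'}$. By (1), the laws of $w$ at $\beta$ and $\beta+\Delta$ have affinity $e^{-\delta\Psi}$, where, with $e_i'=e_i-s_i$,
$$\Psi=\frac12\sum_i\Big(\sqrt{\frac{e_i^2+e_i'^2}2}-\frac{|e_i|+|e_i'|}2\Big)\le\sum_i\min\Big(\frac{s_i^2}{|e_i|},|s_i|\Big).\tag{3}$$

Put $\varrho_0=1/(4B^2\sqrt p)$ and $\mathcal B=\{\beta:|\beta-\beta^\circ|\le\varrho_0\}$.

**Lemma A.1.** *Suppose Assumption 1 holds and $p^3\log^2n=o(n)$. With probability tending to one, the following hold simultaneously.*

*(a) For all $\beta,\Delta$, we have $\Psi\le C(1+n|\Delta|^2\log n)$ and $\sum_i(|s_i|-|e_i|)_+\le C(1+n|\Delta|^2)$.*

*(b) For $\beta\in\mathcal B$ and $|\Delta|\le\varrho_0$, we have $\sum_i(|s_i|-|e_i|)_+1\{s_ie_i>0\}\ge cn|\Delta|^2-1$.*

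*(c) For $\beta\in\mathcal B$ and $n^{-1/10}\le t\le1/(2B)$, we have $\sum_ix_ix_i^\top1\{t/2<|e_i|\le t\}\succeq cntI$.*

*Proof.* Consider the summands on the right of (3), those in (a) and (b), and the quadratic forms in (c). Their level sets are described by boundedly many quadratic inequalities in $O(p)$ parameters. They thus form a class of VC dimension $O(p)$ (Goldberg and Jerrum, 1995).

By the relative VC inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability tending to one every such set $A$ contains between $nP(A)/2-Cp\log n$ and $2nP(A)+Cp\log n$ observations. Integrating over levels shows that each sum lies between half and twice its mean, up to $Cp\log n$ times the supremum of its summand. This error is $O(p^{3/2}|\Delta|\log n)=o(\sqrt n|\Delta|)$ in (a) and (b), and $O(p^2\log n)=o(n^{9/10})$ in (c).

It remains to bound the means. Given $x$, the two summands in (a) have means at most
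$$Cs^2\{1+\log_+(1/|s|)\}\le C(s^2\log n+1/n)\quad\text{and}\quad Bs^2 .$$
For $\beta\in\mathcal B$, the density of $e(\beta)$ is at least $1/B$ on $[-3/(4B),3/(4B)]$. This gives conditional means at least $s^2/(2B)$ in (b) and $t\,xx^\top/B$ in (c). Finally, $Es^2=|\Delta|^2$. ∎

**Lemma A.2.** *On the event of Lemma A.1, uniformly for $\beta\in\mathcal B$ and $\delta$ in a compact subset of $(0,\infty)$,*
$$\pi(S\succeq cn\log n\,I\mid\beta,\delta)\ge1-1/n .$$

*Proof.* Keep the indices with $n^{-1/10}/2\le|e_i|\le1/(2B)$. By (1), the event $A_i=\{e_i^2\le v_i\le2e_i^2\}$ has probability at least $c|e_i|$. Moreover,
$$S\succeq\sum_i\frac{\delta}{2e_i^2}1_{A_i}x_ix_i^\top .$$
The summands are independent and have norm at most $Cpn^{1/5}$. Summing Lemma A.1(c) over dyadic $t$ shows that the mean of the right side is at least $cn\log n\,I$. The matrix Chernoff bound (Tropp, 2012) gives failure probability at most $p\exp(-cn^{4/5}/p)$. ∎

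The next lemma turns overlap into a pointwise gradient in the sense of Hajłasz (1996).

**Lemma A.3.** *For a random pair $(\vartheta,z)$ and bounded $g(\vartheta)$, put $\Gamma(\vartheta)=E[\{g(\vartheta)-E(g\mid z)\}^2\mid\vartheta]$, so that $E\Gamma=E\operatorname{Var}(g\mid z)$.*

*(i) If the laws of $z$ given $\vartheta$ and $\vartheta'$ have affinity at least $\alpha$, then*
$$\{g(\vartheta)-g(\vartheta')\}^2\le4\alpha^{-2}\{\Gamma(\vartheta)+\Gamma(\vartheta')\}.$$

*(ii) If $\operatorname{Var}g\le\kappa E\Gamma$ for all such $g$, with $\kappa\ge1$, then every $G(\vartheta,z)\in L^2$ satisfies*
$$\operatorname{Var}G\le3\kappa\{E\operatorname{Var}(G\mid z)+E\operatorname{Var}(G\mid\vartheta)\}.$$

*Proof.* For (i), insert $E(g\mid z)$ and integrate against the minimum of the two laws, whose mass is at least $\alpha^2/2$. For (ii), take $g=E(G\mid\vartheta)$. Then $\operatorname{Var}G=\operatorname{Var}g+E\operatorname{Var}(G\mid\vartheta)$ and $E\operatorname{Var}(g\mid z)\le2E\operatorname{Var}(G\mid z)+2E\operatorname{Var}(G\mid\vartheta)$. ∎

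We also need a standard discrete Hardy inequality.

**Lemma A.4.** *(i) Let a rooted tree carry summable masses $M_l$ and bounded values $g_l$, and let $l'$ be the parent of $l$. Suppose the subtree at each non-root vertex $l$ has mass at most $\kappa M_l$. Then*
$$\sum_lM_l(g_l-g_{\rm root})^2\le6\kappa^2\sum_{l\ne\rm root}M_l(g_l-g_{l'})^2 .$$

*(ii) Partition an interval with finite measure $\nu$ into consecutive cells, rooted at one of them. Suppose the cell masses satisfy the condition in (i), and each is at most $C$ times its parent's. Suppose also that $\{g(t)-g(t')\}^2\le\Gamma(t)+\Gamma(t')$ for $t,t'$ in equal or adjacent cells. Then*
$$\int(g-\bar g_{\rm root})^2d\nu\le C'\kappa^2\int\Gamma\,d\nu,$$
*where $\bar g_{\rm root}$ is the average over the root cell.*

*Proof.* Take $g_{\rm root}=0$, and call the two sums in (i) $F$ and $F'$. Telescoping $g_l^2$ along the path to the root gives
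$$F\le\kappa\sum_lM_l|g_l^2-g_{l'}^2|\le2\kappa\sqrt{FF'}+\kappa F',$$
which proves (i). For (ii), average the hypothesis over pairs of points. This bounds the variance within each cell and the difference between adjacent cell averages. Then apply (i). ∎

Finally, write $T=E_N\cdots E_1$, where each $E_l$ is the conditional expectation belonging to one update. Put $\mathcal E(G)=\sum_l\|G-E_lG\|_2^2$. The following comparison is in the spirit of Gaitonde and Mossel (2024).

**Lemma A.5.** *For mean-zero $G\neq0$,*
$$\mathcal E(G)\le N^2(\|G\|_2^2-\|TG\|_2^2),\qquad t_{\rm rel}\ge\frac{\|G\|_2^2}{4\mathcal E(G)} .$$

*Proof.* For any $F$, put $F_0=F$ and $F_l=E_lF_{l-1}$. Then $\sum_l\|F_l-F_{l-1}\|_2^2=\|F\|_2^2-\|TF\|_2^2$. The first claim follows from $\|G-E_lG\|_2\le\|G-G_l\|_2$.

Next,
$$\langle G,F-TF\rangle=\sum_l\langle G-E_lG,F_{l-1}-F_l\rangle\le\{\mathcal E(G)(\|F\|_2^2-\|TF\|_2^2)\}^{1/2}.$$
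Sum this over $F=G,TG,\dots,T^{k-1}G$ and use Cauchy–Schwarz. We obtain $\langle G,T^kG\rangle\ge\|G\|_2^2-\sqrt{k\mathcal E(G)}\,\|G\|_2$, which gives the second claim. ∎

## A.2 Proof of Theorem 3.1

We work on an event of probability at least $1-\eta$ on which Lemma A.1 holds and all $O_P$ terms below are bounded. The data bounds change only by constant factors under $M_n$, so we absorb $M_n$ into $x_i$ and $\beta^\circ$. Put $h_j=(\zeta_j^2,\gamma_j,\psi_j^2,\omega_j)$ and $z=(\delta,w,h_1,\dots,h_J)$.

Given either value of $\gamma_j$, the prior density of $\zeta_j$ is comparable to $(1+\zeta_j)^{-2a_j-1}$. The marginal prior density of $\beta_j$ is therefore a decreasing function $q_j(|\beta_j|)$, whose radial density satisfies
$$t^{D_j-1}q_j(t)\asymp\begin{cases}\log(2/t),&t\le1,\ D_j=1,\\1,&t\le1,\ D_j\ge2,\\t^{-2a_j-1},&t\ge1.\end{cases}\tag{4}$$
In particular, $q_j(t)\asymp q_j(4t)$. Also, doubling the radius of any ball of radius at most one multiplies its prior mass by at most a constant.

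**Step 1: The latent variables given $\beta$.** We show that
$$E\operatorname{Var}(G\mid\beta)\le C\mathcal E(G).\tag{5}$$
Given $\beta$, the groups $(\delta,w),h_1,\dots,h_J$ are independent. By the Efron–Stein inequality it suffices to treat each group, uniformly in $\beta$.

By (1), the laws of $w$ at $\delta$ and $\delta'$ have affinity $\cosh\{\frac12\log(\delta/\delta')\}^{-n/2}$. Up to a shift, $\log\delta$ has density proportional to $\exp\{(n+a_\delta)(t-e^t)\}$. Use cells of length $n^{-1/2}$, with the root centered at the mode. Their masses are log-concave and converge to Gaussian cell masses, so they decay geometrically, uniformly in large $n$. Lemmas A.3 and A.4(ii) give the required inequality for $(\delta,w)$.

For $h_j$, drop the index and put $u=\log\zeta^2$. Given $u$, the probability that $\gamma=1$ lies in $[c,1-c]$. Given $(u,\gamma)$, the variables $\omega$ and
$$\psi^2\sim\mathrm{IG}\big(a+\tfrac12,\ b+e^u/\{2r(\gamma)\}\big)$$
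are independent. Their joint laws for $\gamma=0$ and $\gamma=1$ have affinity at least $c$. Lemma A.3 and Efron–Stein therefore bound the variance given $u$ by the terms of $\mathcal E$ for updates 3–5.

The laws of $(\gamma,\psi^2,\omega)$ at $u$ and $u'$ have affinity at least $c$ if $|u-u'|\le2$ or $u,u'\le1$. With $t=|\beta_j|$, the unnormalized density of $u$ is comparable, uniformly in $t$, to
$$\exp\{-(D-1)u/2-t^2e^{-u}/2\}(1+e^u)^{-a-1/2}.$$
Use the cells $(-\infty,0],(0,1],(1,2],\dots$, rooted at the one containing $2\log t$. To the right of the root, the displayed function is comparable to $e^{-(D/2+a)u}$. Its logarithmic derivative is at least $t^2e^{-u}/2-C$, so the masses also decay geometrically to the left of the root, up to a constant factor. Lemma A.4(ii) applies with bounded $\kappa$, and Lemma A.3(ii) completes the proof of (5).

**Step 2: The marginal posterior of $\beta$.** Let $\Pi$ be the marginal prior of $\beta$. Then
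$$\pi(d\beta)\propto e^{-\Lambda(\beta)}\Pi(d\beta),\qquad\Lambda=(n+a_\delta)\log U,\qquad U=b_\delta+R .$$
Define
$$d(\beta)=n^{-1/2}+|\beta-\beta^\circ|,\qquad\varepsilon(\beta)=\frac{d+1/d}n .$$

The summands of $\nabla R$ form a bounded VC class, so $\sup_\beta|\nabla R-E\nabla R|=O_P(\sqrt n)$. The expected gradient vanishes at $\beta^\circ$. By (A2), its norm is at most $Cn\min(d,1)$. By (A2) and convexity, its component along $\beta-\beta^\circ$ is at least $cn\min(|\beta-\beta^\circ|,1)$.

Markov's inequality and Lemma A.1(c) give $R(\beta^\circ)\asymp n$. Integrating along rays yields $U\asymp n(1+d)$. Hence, for some constant $K_0$,
$$|\nabla\Lambda|\le C/\varepsilon\ \text{ everywhere},\qquad\partial_{\rm rad}\Lambda\ge c/\varepsilon\ \text{ where }d\ge K_0n^{-1/2}.\tag{6}$$
Here $\partial_{\rm rad}$ differentiates along rays from $\beta^\circ$.

The function $\varepsilon$ is 2-Lipschitz, and $\varepsilon/d=(1+d^{-2})/n$. For fixed $A$ and large $n$, this gives two facts about the ball with center $\beta$ and radius $A\varepsilon(\beta)$.

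- On this ball, $d$ and $\varepsilon$ vary by at most a factor $C_A$.
- The factor is at most two if $\sqrt n\,d(\beta)$ exceeds a constant depending on $A$.

**Step 3: A local inequality.** For bounded $g(\beta)$, let $\Gamma=\sum_{j=0}^J\Gamma_j$, where
$$\Gamma_j(\beta)=E[\{g(\beta)-E(g\mid z,\beta_{-j})\}^2\mid\beta].$$
Thus $\int\Gamma\,d\pi=\mathcal E(g)$. Put $k=\lceil\sqrt{\log n}\rceil$.

Call $\beta,\beta'$ *neighbors* if they differ only in one block $j$, if $|\beta-\beta'|\le A\varepsilon(\beta)/k$, and if, when $j\ge1$, the ratio $|\beta_j|/|\beta_j'|$ lies in $[1/4,4]$. We claim that neighbors satisfy
$$\{g(\beta)-g(\beta')\}^2\le C_A\{\Gamma(\beta)+\Gamma(\beta')\}.\tag{7}$$

Since $\delta\mid\beta\sim\mathrm{Ga}(n+a_\delta,U)$, equation (3) shows that the two laws of $(\delta,w)$ have affinity
$$\Big[\cosh\{\tfrac12\log(U/U')\}+\Psi/\sqrt{UU'}\Big]^{-(n+a_\delta)}.$$
By (6), $|\log(U/U')|\le C_A/n$. If $d\le1$, then $\varepsilon\le2n^{-1/2}$, and Lemma A.1(a) gives $\Psi\le C_A$. If $d>1$, then $\Psi\le Cn|\beta-\beta'|\le C_Ad$. In both cases the affinity is bounded below.

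For $j\ge1$, put $t=|\beta_j|$ and $t'=|\beta_j'|$. The two laws of $h_j$ have affinity
$$q_j\big(\sqrt{(t^2+t'^2)/2}\big)\big/\sqrt{q_j(t)q_j(t')}\ge c.$$
Lemma A.3(i), applied conditionally on $\beta_{-j}$, proves (7).

Now fix $\bar\beta$ and put $\varrho=A\varepsilon(\bar\beta)$. Form a product set $\mathcal Q$ as follows.

- For each coordinate of $\beta_0$, take the interval of half-length $\varrho$ around $\bar\beta$.
- If $j\ge1$ and $|\bar\beta_j|\ge2\sqrt{D_j}\varrho$, take the cube of half-side $\varrho$ around $\bar\beta_j$.
- Otherwise, take the ball of radius $\varrho_j=3\sqrt{D_j}\varrho$ around zero.

This set contains the ball of radius $\varrho$ around $\bar\beta$ and has diameter at most $C\varrho$. We claim that
$$\inf_{m\in\mathbb R}\int_{\mathcal Q}(g-m)^2d\pi\le C_A\log n\int_{\mathcal Q}\Gamma\,d\pi.\tag{8}$$

By (6), $\Lambda$ has bounded oscillation on $\mathcal Q$. We may thus replace $\pi$ by the product measure $\Pi$ and use Efron–Stein to treat each factor separately. We apply (7) with a larger constant in place of $A$.

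On a cube, $q_j$ is comparable to a constant, so the cube reduces to uniform intervals. Cut a uniform or Gaussian interval into $k$ equal cells, rooted at the heaviest. The masses are unimodal, so Lemma A.4(ii) applies with $\kappa=k$.

On a ball, use polar coordinates. Cut $[0,\varrho_j]$ into $k$ equal cells, and cut the first of these dyadically toward zero. Points on one ray in equal or adjacent cells are neighbors. Root the partition at the dyadic cell containing $\min(1,\varrho_j/k)$.

By (4), the dyadic masses decay geometrically away from the root, and the radial density is nonincreasing up to a constant factor. Thus Lemma A.4(ii) applies on every ray with $\kappa\le Ck$, and the root carries at least a fraction $c/k$ of the mass.

All points in the root shell are neighbors, whatever their directions. The variance over directions of the root averages is therefore at most a constant times the average of $\Gamma$ over this shell. That is at most $Ck$ times its average over the ball. This proves (8).

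**Step 4: Joining the local inequalities.** We use a Whitney decomposition, as in Jerison (1986). Partition $\mathbb R^p$ into the maximal dyadic cubes $Q$ whose side is at most $\inf_Q\varepsilon$. Since $\varepsilon$ is Lipschitz, the side is comparable to $\varepsilon$ throughout $Q$. Merge all cubes meeting $\{d\le Kn^{-1/2}\}$ into one root cell.

We choose first $A$ and then $K$ large. Until then, constants depend on neither. For a non-root cube $Q$ with center $\beta$, put
$$t=\frac{A\varepsilon(\beta)}{|\beta-\beta^\circ|},\qquad\beta'=(1-t)\beta+t\beta^\circ .$$
Let $Q'$ be the ball with center $\beta'$ and radius $(1+\sqrt p)\varepsilon(\beta)$. For large $K$ and $n$, we have $t\le1/2$, and $\varepsilon$ varies by at most a factor two on the convex hull of $Q\cup Q'$. By (6), $\Lambda(\beta')\le\Lambda(\beta)-cA$, and $\Lambda$ oscillates by at most $C$ on each of $Q$ and $Q'$.

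We next show that $\Pi(Q)\le CA^C\Pi(Q')$. There are two cases.

- If $|\beta-\beta^\circ|\ge A|\beta^\circ|$, then $(1-t)Q\subset Q'$. The prior density increases under contraction toward zero, so $\Pi(Q')\ge2^{-p}\Pi(Q)$.
- Otherwise, $\beta$ is bounded and $A\varepsilon(\beta)\to0$. The Gaussian factors then vary by $1+o(1)$, and the doubling property following (4) handles the other factors.

Consequently,
$$\pi(Q)\le CA^Ce^{-cA}\pi(Q').$$

At most $C$ cubes meet $Q'$. Let the parent of $Q$ be the cell containing the heaviest of them. A non-root cube has at most $CA^p$ children, since they have comparable sides and lie within distance $CA\varepsilon$.

Now fix $A$ so large that every non-root cube has at most half its parent's mass, and its children together have at most half its own mass. Then fix $K$. Masses double along parent paths, so every path reaches the root. Lemma A.4(i) applies with $\kappa=2$. The root has boundedly many children, so its mass is at least $c$.

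Each cube and its parent lie in a set $\mathcal Q_Q$ from Step 3, formed with a fixed larger constant. These sets have bounded overlap, by the last paragraph of Step 2. Write $g_Q$ for the posterior average over a cell. Since $Q$ is lighter than its parent,
$$\pi(Q)(g_Q-g_{\mathrm{parent}(Q)})^2\le2\inf_m\int_{\mathcal Q_Q}(g-m)^2d\pi .$$
The same integrals bound the variation within the cells, including the root. Lemma A.4(i) and (8) therefore give
$$\operatorname{Var}g\le C\log n\ \mathcal E(g).\tag{9}$$

**Step 5: Conclusion.** For bounded $G(\beta,z)$, put $g=E(G\mid\beta)$. As in Lemma A.3(ii), $\mathcal E(g)\le2\mathcal E(G)+CE\operatorname{Var}(G\mid\beta)$. Combining (5) and (9) gives
$$\operatorname{Var}G\le C\log n\ \mathcal E(G),$$
and this extends to $L^2(\pi)$ by density. Since $N$ is fixed, Lemma A.5 yields both upper bounds in the theorem.

For the lower bound, let $\mathcal Q$ be a set from Step 3, centered at $\beta^\circ$, that contains the root.Ategorize the intercept as the first coordinate. Choose a fixed, compactly supported Lipschitz function $\phi$ such that $g=\phi(\sqrt n(\beta-\beta^\circ))$ equals the first coordinate of $\sqrt n(\beta-\beta^\circ)$ on $\mathcal Q$. Conditionally on $\mathcal Q$, this coordinate has a law comparable to the uniform law on an interval of length at least $c$. Since $\pi(\mathcal Q)\ge c$, we have $\operatorname{Var}g\ge c$.

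For $\beta$ in the support of $g$, the scale $\delta$ lies in a fixed compact subset of $(0,\infty)$, except with conditional probability $O(1/n)$. By Lemma A.2, the event $S\succeq cn\log n\,I$ then fails with conditional probability $O(1/n)$.

Let $\beta'$ result from updating one block. Then $\beta$ and $\beta'$ are exchangeable given $z$, and the corresponding term of $\mathcal E(g)$ is $\frac12E\{g(\beta)-g(\beta')\}^2$. On the above event, the conditional covariance of the block is at most $C/(n\log n)$ times the identity, so the contribution is $O(1/\log n)$. Off that event, the difference vanishes unless one point lies in the support of $g$, so the contribution is $O(1/n)$.

Thus $\mathcal E(g)\le C/\log n$, and Lemma A.5 gives $t_{\rm rel}\ge c\log n$. ∎

## A.3 Proof of Theorem 3.2

We use two published results, both with universal constants.

- **Concentration implies isoperimetry** (Milman, 2009, 2011). Let $\pi$ be log-concave. Suppose the $t$-neighborhood of every set of mass at least $1/2$ has mass at least $3/4$. Then the Cheeger constant of $\pi$ is at least $c/t$.
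- **Close coupling** (Andrieu et al., 2024). Let $\pi$ have Cheeger constant $h$. Suppose a $\pi$-reversible kernel has total variation distance at most $1-\alpha$ between any two starting points within distance $t$. Then its spectral gap is at least $c\alpha^2\min(1,h^2t^2)$.

Here $\pi\propto e^{-V}$ with the convex potential $V=\delta R+\beta^\top P\beta/2$.

**Localization.** Put $Z_0=\sum_ix_i(\tau-1\{e_i(\beta^\circ)<0\})$, which is $O_P(\sqrt{np})$. With residuals evaluated at $\beta^\circ$,
$$R(\beta^\circ+\Delta)-R(\beta^\circ)=-\Delta^\top Z_0+\sum_i(|s_i|-|e_i|)_+1\{s_ie_i>0\}.$$
For $|\Delta|=\varrho_0$, Lemma A.1(b) and the condition on $P$ give
$$V(\beta^\circ+\Delta)-V(\beta^\circ)\ge cn/p-O_P(\sqrt n)-o_P(n/p)\ge c'n/p.$$
By convexity, $V-\min V\ge c'n/p$ outside $\mathcal B$. Contracting by one half toward a minimizer shows that $E_\pi e^{(V-\min V)/2}\le2^p$. Hence
$$\pi(\mathcal B^c)\le2^pe^{-c'n/(2p)}\le1/n.\tag{10}$$

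**Lower bound on the gap.** We have the identity
$$V(\beta+\Delta)+V(\beta-\Delta)-2V(\beta)=\delta\sum_i(|s_i|-|e_i|)_++\Delta^\top P\Delta.\tag{11}$$
The right side is nondecreasing along rays in $\Delta$. By Lemma A.1(b), it is at least $4$ whenever $\beta\in\mathcal B$ and $|\Delta|\ge K/\sqrt n$, for a suitable constant $K$.

Let $A,A'\subset\mathcal B$ be at distance at least $2K/\sqrt n$. The Prékopa–Leindler inequality, used as in Maurey (1991), gives $\pi(A)\pi(A')\le e^{-4}$. Together with (10), this verifies Milman's hypothesis with $t=2K/\sqrt n$. The Cheeger constant is therefore at least $c\sqrt n$.

By (3) and Lemma A.1(a), the laws of $w$ have affinity at least $c$ at any two points within distance $(n\log n)^{-1/2}$. Their total variation distance is thus at most $1-c'$, and the same holds for the next draw of $\beta$. Close coupling gives $\mathrm{Gap}\ge c/\log n$.

**Upper bound on the gap.** Take a unit vector $v$ with $v^\top Pv\le n$. By Lemma A.1(a), expression (11) is at most $C$ for $\Delta=v/\sqrt n$ and all $\beta$. Apply this at the minimum of $V$ on each line parallel to $v$. The conditional density on each such line is then at most $C\sqrt n$, and so is the density of $v^\top\beta$.

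Let $m$ be the posterior median of $v^\top\beta$, and let $g$ be $\sqrt n(v^\top\beta-m)$ clipped to $[-1,1]$. Then $\operatorname{Var}g\ge c$. By (10) and Lemma A.2,
$$E\operatorname{Var}(g\mid w)\le C/\log n+2/n .$$
This proves the upper bound. ∎

## A.4 Proof of Theorem 3.4

Put $L=\frac12\log n$ and $t=(nL)^{-1/2}$. A linear reparameterization leaves the gap unchanged, so we may assume $\delta H=I$. Limits involving the data hold in probability. In this section, $\mathcal E(g)=E\operatorname{Var}(g\mid w)$.

Let $\hat\beta=\beta^\circ+\delta Z_0/n$ and $u=\sqrt n(\beta-\hat\beta)$. The usual quadratic expansion of the check loss and the convexity lemma (Pollard, 1991) give
$$V(\beta)-V(\hat\beta)\to|u|^2/2$$
locally uniformly. By convexity, the gradients in $u$ also converge locally uniformly, and the posterior has uniform exponential tails. Its density in $u$ thus converges locally uniformly to the standard normal density.

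**Step 1: The law of one move.** Uniformly over bounded $u$,
$$\frac{\delta t^2}2\sum_i\frac{x_ix_i^\top}{|e_i|+t}\to I,\qquad\sum_i\frac{t^3}{(|e_i|+t)^2}\to0.\tag{12}$$
Indeed, continuity of $f$ shows that the first expression has mean $\{1+o(1)\}\,nt^2\log(1/t)\,\delta H\to I$. The second has mean $O(nt^2)\to0$. The sums of $1\{|e_i|\le s\}$ and of $x_ix_i^\top1\{|e_i|\le s\}$ deviate from their means by $O_P(\sqrt n)$, uniformly in $(\beta,s)$. Integrating over $s$ bounds both deviations in (12) by $O_P(t\sqrt n)=o_P(1)$.

Exclude the null set of $\beta$ for which some $e_i=0$, and put
$$Z=t\sum_ix_i\{\lambda_ie_i-\tfrac\delta2\operatorname{sgn}e_i\}.$$
For fixed $v$ and $s_i=x_i^\top v$, we have
$$\sqrt{e_i^2+2t^2s_i^2}-|e_i|=\frac{t^2s_i^2}{|e_i|+t}+O\Big(\frac{t^3}{(|e_i|+t)^2}\Big),$$
$$\sqrt{e_i^2-2\mathrm its_ie_i}-|e_i|+\mathrm its_i\operatorname{sgn}e_i=\frac{t^2s_i^2}{2(|e_i|+t)}+O\Big(\frac{t^3}{(|e_i|+t)^2}\Big).$$
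These follow from Taylor's formula when $|e_i|\ge Ct$. Otherwise, every term is $O(t)$.

By (2) and (12), conditionally on $\beta$,
$$Ee^{-t^2v^\top Sv}\to e^{-|v|^2},\qquad Ee^{\mathrm iv^\top Z}\to e^{-|v|^2/2}.$$
Thus $t^2S\to I$ in conditional probability and $Z\Rightarrow N(0,I)$.

Given $w$, the next draw $\beta'$ is Gaussian, with covariance $(S+P)^{-1}$ and mean
$$\beta+(S+P)^{-1}\{Z/t-\nabla V(\beta)\}.$$
Here $t\nabla V(\beta)=O(L^{-1/2})$. By the portmanteau theorem, the density of $(\beta'-\beta)/t=\sqrt L(u'-u)$ is therefore at least $1-o(1)$ times the $N(0,2I)$ density. This holds uniformly for bounded $u$ and bounded values of the argument.

**Step 2: Upper bound.** Let $g$ be $u_1$ clipped to $[-K,K]$. Then
$$\mathcal E(g)\le E\min\{K^2,\ n(S+P)^{-1}_{11}\}.$$
By Step 1, $nL(S+P)^{-1}_{11}\to1$ in posterior probability. By (10) and Lemma A.2, this quantity is bounded outside an event of posterior probability $2/n$. Hence $L\mathcal E(g)\le1+o(1)$. Letting $n\to\infty$ and then $K\to\infty$ gives $\limsup L\,\mathrm{Gap}\le1$.

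**Step 3: Slow functions do not live in the tails.** Let $g$ be bounded, with mean zero, variance one and $\mathcal E(g)\le2/L$. Put $F(\varrho)=\|g1_{\{|u|>\varrho\}}\|_2$, and fix a large $K$.

For large $n$, the radial derivative of $V$ in $u$ is at least $K/4$ on $|u|\ge K/3$. Let $\chi$ move each point radially inward by $L^{-1/2}$. Its Jacobian is $\{1-1/(|u|\sqrt L)\}^{p-1}$. Therefore, for $\varrho\in[K/2,K]$ and $\phi\ge0$,
$$\int_{|u|>\varrho}\phi\circ\chi\,d\pi\le\Big(1-\frac{cK}{\sqrt L}\Big)\int_{|u|>\varrho-L^{-1/2}}\phi\,d\pi .$$
Lemmas A.1(a) and A.3(i) give $(g-g\circ\chi)^2\le C(\Gamma+\Gamma\circ\chi)$, where $\int\Gamma\,d\pi\le2/L$. Consequently,
$$F(\varrho)\le\Big(1-\frac{c'K}{\sqrt L}\Big)F(\varrho-L^{-1/2})+\frac C{\sqrt L}.$$
Iterating from $K/2$ to $K$ yields $F(K)\le e^{-cK^2}+C/K$. In particular,
$$\inf_m\int_{|u|\le K}(g-m)^2d\pi\ge1-C/K.\tag{13}$$

**Step 4: Lower bound.** We mollify, as in Bourgain, Brezis and Mironescu (2001). Given $\eta>0$, choose a smooth, compactly supported probability density $\varphi$ that is at most $1+\eta$ times the $N(0,2I)$ density and has Fisher information at most $(1+\eta)I/2$. Multiplying that Gaussian by the square of a wide smooth cutoff and normalizing gives such a density.

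Put $\tilde g(u)=\int g(u+y/\sqrt L)\varphi(y)\,dy$ and
$$W(u)=\int\{g(u+y/\sqrt L)-g(u)\}^2\varphi(y)\,dy .$$
Cauchy–Schwarz gives $(\tilde g-g)^2\le W$ and $|\nabla\tilde g|^2\le(1+\eta)LW/2$. Since $2\mathcal E(g)=E\{g(u')-g(u)\}^2$, Step 1 gives
$$\int_{|u|\le K}W\,d\pi\le\{1+\eta+o(1)\}\,2\mathcal E(g).$$

The standard Gaussian restricted to a ball has Poincaré constant at most one (Brascamp and Lieb, 1976). Apply this to $\tilde g$ and use (13) to obtain
$$1-C/K\le(1+\eta)^2L\mathcal E(g)+o(1).$$
The error is uniform in $g$. Letting $K\to\infty$ and $\eta\to0$ gives $\liminf L\,\mathrm{Gap}\ge1$. ∎

## A.5 Proof of Proposition 3.3

Let $u=\log\zeta_j^2$ and $G=g(u)$. Only the update of $\zeta_j^2$ contributes to $\mathcal E(G)$. The negative log of the full conditional density of $u$ has second derivative at least $|\beta_j|^2e^{-u}/2$. With $Z=\beta_j/\zeta_j$, the Brascamp–Lieb variance inequality gives
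$$\mathcal E(G)\le2E\{g'(u)^2|Z|^{-2}\}.$$

Under the prior, $Z\sim N(0,I_{D_j})$ is independent of $u$, and the density of $u$ is asymptotic to $ce^{u/2}$ as $u\to-\infty$. The posterior multiplies this joint density by $\ell(e^{u/2}Z)$, where $\ell$ is the likelihood integrated over the other parameters. The function $\ell$ is positive and continuous, and it is bounded because $b_\delta>0$.

Take a nonzero, smooth, compactly supported $\phi$, and put $g(u)=e^{-u/4}\phi((u+s^2)/s)$. As $s\to\infty$, dominated convergence gives $EG\to0$ and
$$EG^2\sim c's\int\phi^2,\qquad E\{g'(u)^2|Z|^{-2}\}\sim\frac{c's\int\phi^2}{16(D_j-2)} .$$
Thus $\limsup\mathcal E(G)/\operatorname{Var}G\le1/\{8(D_j-2)\}$, and Lemma A.5 finishes the proof. ∎
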